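# A SHARP PURITY THRESHOLD FOR SEMANTIC ALIGNMENT IN ABDUCTIVE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Abductive Learning (ABL) can be initialized by clustering the inputs and matching clusters to logical predicates. The existing guarantee for this step recovers the concepts up to a benign permutation when the sequence error rate is less than half of a consistency gap. That gap typically vanishes as the vocabulary grows, so the guarantee requires almost perfect clusters. We show that, for independently rendered inputs, the gap is unnecessary. Suppose that examples have length $T$ and are spread evenly over an arbitrary unknown support, and that every cluster has impurity at most $\epsilon$ with an unknown confusion pattern. The largest impurity that can be tolerated for all knowledge bases and vocabulary sizes is $\pi/(4T)+O(T^{-2})$. For $T=2$ it is exactly $1-1/\sqrt2$. For general distributions, $\pi/4$ becomes $\arctan\omega$, where $\omega$ is a relative weight of the examples that refute wrong interpretations. We attain these thresholds, to leading order, with a new alignment score and give finite-sample bounds. Logic-consistency maximization is provably weaker: its threshold is $1-2^{-1/T}$ for independent concepts and zero for arbitrary supports.

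## 1 INTRODUCTION

In Abductive Learning (Zhou, 2019), a perception model is trained through a knowledge base (KB), and only the final reasoning results are labeled. Such a model may answer correctly while giving its concepts the wrong meanings, which is known as a *reasoning shortcut* (Marconato et al., 2023; Yang et al., 2024). When inputs are perfectly grouped by concept, the remaining ambiguity is a constraint satisfaction problem (He & Li, 2025; Takemura et al., 2026). Learned groups, however, are impure.

The BASIL paper (Anonymous, 2027) addresses this case. Its method clusters the inputs and then seeks the cluster-to-predicate bijection that is most consistent with the KB. Its Theorem 1 shows that ABL cannot resolve *benign* permutations, those that preserve all reasoning results. Its Theorem 2 shows that logic consistency resolves everything else if

$$\Delta>2\epsilon_b. \tag{1}$$

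Here $\epsilon_b$ is the probability that a sequence contains a misclustered input, and $\Delta$ is the smallest probability with which a non-benign permutation changes the result. To our knowledge, this is the best available alignment guarantee for arbitrary KBs and imperfect clusters. Appendix A discusses other work.

Condition (1) becomes restrictive with many concepts. If $k$ concepts are equally frequent and some transposition is not benign, then $\Delta\le 2T/k$. For fixed $T$, the permitted error rate is thus $O(1/k)$. The condition cannot be relaxed using the average error alone: two rare concepts may be split evenly between two clusters, giving $\Delta=2\epsilon_b$ and leaving both clusters without a meaning. We therefore bound the impurity of each cluster and ask how large that bound may be.

Our contributions are the following:

- **A sharp threshold with no dependence on the gap.** We determine the reciprocal of the tolerable impurity to within an additive $1$. Below the threshold, benign equivalence is the only ambiguity. Above it, exponentially many inequivalent interpretations can produce identical data (Section 3).
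- **A score separation theorem that replaces (1).** A new score separates the true interpretation from all non-benign ones, without knowledge of the confusion matrix or the concept distribution. We also bound the sample size (Sections 4.1 and 4.2).
- **The exact reach of logic consistency.** We find the thresholds of the original score and show that a change of score is necessary (Section 4.3).

Section 5 evaluates the bounds on the BASIL benchmarks. On the 50-concept task, the purity certified for arbitrary confusion patterns falls from above $98.3\%$ to $70.8\%$.

## 2 REVISITING SEMANTIC ALIGNMENT

We use the semantic layer of Anonymous (2027) and make the sampling process explicit.

**Pipeline.** Let $\mathcal P$ be a set of $k$ concepts, and fix a sequence length $T\ge2$. The KB is a known map $R:\mathcal P^T\to\mathcal Y$, where $\mathcal Y$ is its range. Concept sequences $\boldsymbol c$ follow an unknown distribution $P$ and receive the label $y=R(\boldsymbol c)$. An *interpretation* is a bijection $\iota:[k]\to\mathcal P$ from clusters to concepts, applied entrywise to sequences.

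**Clusters.** Clustering is performed on an unlabeled pool of single inputs. Let $J(z,p)$ be the probability that a pool input has cluster $z$ and concept $p$. Its marginals, $\nu$ on clusters and $\mu$ on concepts, are positive. An *instance* is a triple $(R,P,J)$. We assume the following throughout.

**Assumption 1 (Independent Rendering).** Given $\boldsymbol c$, the $T$ inputs are independent, and the $t$-th is drawn from the pool conditioned on having concept $c_t$.

This assumption is not needed for (1). It models the way the benchmark tasks are generated.

**Definition 1 (Purity and Completeness).** Let $0<\epsilon<1/2$. An instance is *$\epsilon$-pure* if some interpretation $\iota^\star$ satisfies $J(z,\iota^\star z)\ge(1-\epsilon)\nu(z)$ for all $z$. It is *$\epsilon$-complete* if some $\iota^\star$ satisfies $J(z,\iota^\star z)\ge(1-\epsilon)\mu(\iota^\star z)$ for all $z$.

Under either condition, $\iota^\star$ is the unique maximizer of $\sum_zJ(z,\iota z)$. We call it the *true interpretation*. Under completeness it also minimizes $\epsilon_b$, as the reference interpretation of BASIL does. The errors may be distributed among the wrong concepts in any way.

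**Alignment.** Put $\pi_\iota=\iota\circ(\iota^\star)^{-1}$. The ideal and observed logic-consistency scores are

$$s(\iota)=\Pr[R(\pi_\iota\boldsymbol c)=R(\boldsymbol c)],\qquad \widetilde s(\iota)=\Pr[R(\iota\boldsymbol z)=y],$$

where $\boldsymbol z$ is the cluster sequence. The goal is to return a member of the *benign set* $\mathcal A=\{\iota:s(\iota)=1\}$. We assume that some interpretation lies outside $\mathcal A$, and set $\Delta=\min_{\iota\notin\mathcal A}(1-s(\iota))$.

Let $Q$ be the law of $(\boldsymbol z,y)$. An *alignment rule* receives $R$, the pool's cluster frequencies $\nu$, and either $Q$ or i.i.d. samples from it. Like the alignment stage of BASIL, it sees inputs only through their clusters.

## 3 THE IDENTIFIABILITY LIMIT UNDER IMPURE BINDING

The gap $\Delta$ adds up the probabilities of the sequences that refute a wrong interpretation. We instead compare the best single refuting sequence with the most strongly represented sequence.

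**Definition 2 (Witness Level).** Let $F(\boldsymbol c)=P(\boldsymbol c)/\prod_t\mu(c_t)$ and $\Lambda=\max F$. The *witness level* is

$$\omega=\min_{\iota\notin\mathcal A}\ \max\{F(\boldsymbol c)/\Lambda:\ R(\pi_\iota\boldsymbol c)\ne R(\boldsymbol c)\}\in(0,1].$$

An instance is *flat* if $P$ is $\mu^{\otimes T}$ conditioned on some set $S$. It has *independent concepts* if $P=\mu^{\otimes T}$.

Every flat instance has $\omega=1$, however small $\Delta$ is. For a balanced pool, flatness means that $P$ is uniform on its support. This covers restricted operand pairs and training on valid equations only.

Let $\epsilon^\star(T,\omega_0)$ be the supremum of the $\epsilon$ for which some rule, given $Q$, returns a member of $\mathcal A$ on every $\epsilon$-pure instance of length $T$ with $\omega\ge\omega_0$. The vocabulary size, the KB and the gap are unrestricted.

**Theorem 1 (Purity threshold).** *Let $T\ge2$, $\omega_0\in(0,1]$ and $\tau=\tan\big(\frac1T\arctan\omega_0\big)$.*

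1. *If $\epsilon<\tau/(1+2\tau)$, one rule returns a benign interpretation on every $\epsilon$-pure instance with $\omega\ge\omega_0$.*
2. *If $\epsilon\ge\tau/(1+\tau)$, then for every $m\ge1$ there are $2^m$ instances with $k=4m$ and $\omega\ge\omega_0$ that share $R,P,\mu,\nu,Q$ and have pairwise disjoint benign sets. All are $\epsilon$-pure and $\epsilon$-complete. Every rule succeeds with probability at most $2^{-m}$ on one of them. If $\omega_0=1$, they can be chosen with independent concepts.*

*Consequently,*

$$\frac1\tau+1\le\frac1{\epsilon^\star(T,\omega_0)}\le\frac1\tau+2,\qquad \epsilon^\star(T,\omega_0)=\frac{\arctan\omega_0}{T}\big(1+O(1/T)\big),$$

*uniformly in $\omega_0$. Moreover, $\epsilon^\star(2,1)=1-1/\sqrt2$.*

Part 1 shows that the identifiability limit of the BASIL paper is attained at an impurity that does not shrink with $k$ or $\Delta$. Part 2 gives a second obstruction. A directed confusion pattern rotates a Fourier coefficient of the data slightly at each position. Over $T$ positions, these rotations can conceal a non-benign permutation exactly, even from a learner who knows $P$. Appendix D.1 proves the theorem.

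## 4 OUR APPROACH

Logic consistency charges an interpretation for every inconsistent example, including those caused by cluster errors. Our score asks whether some admissible confusion matrix could account for the inconsistencies.

### 4.1 Scoring by the flattest explanation

**Normalization.** Define

$$h(\boldsymbol z,y)=\frac{Q(\boldsymbol z,y)}{\prod_t\nu(z_t)},\qquad C(z,z')=\frac{J(z,\iota^\star z')}{\nu(z)},\qquad f(\boldsymbol z,y)=F(\iota^\star\boldsymbol z)\,\mathbb I[R(\iota^\star\boldsymbol z)=y].$$

Assumption 1 gives $Q(\boldsymbol z,y)=\sum_{\boldsymbol c}F(\boldsymbol c)\,\mathbb I[R(\boldsymbol c)=y]\prod_tJ(z_t,c_t)$. Hence

$$h=C^{\otimes T}f, \tag{2}$$

where matrices act on $\boldsymbol z$ separately for each $y$. Purity says that $C$ belongs to $\mathcal C_\epsilon$, the set of row-stochastic matrices whose diagonal entries are at least $1-\epsilon$.

**Objective.** Fix an estimate $\widehat h$ of $h$ and a tolerance $\eta\ge0$. An *explanation* for $\iota$ is a pair $(D,g)$, with $D\in\mathcal C_\epsilon$ and $g\ge0$, such that

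$$g(\boldsymbol z,y)=0\ \text{ whenever }R(\iota\boldsymbol z)\ne y,\qquad \|D^{\otimes T}g-\widehat h\|_\infty\le\eta\|g\|_\infty.$$

Our rule returns a minimizer of

$$\Phi(\iota)=\inf\{\|g\|_\infty:(D,g)\text{ is an explanation for }\iota\},\qquad\inf\varnothing=\infty.$$

It needs the impurity bound $\epsilon$, but not $C$, $P$, $\mu$ or $\Lambda$.

### 4.2 Theory: Score separation and sample size

**Score separation.** Let $\beta=(1-\epsilon)^T$ and $\theta=\arctan\frac{\epsilon}{1-2\epsilon}$, and define

$$\psi=\min\{\tan(T\theta),\ \beta^{-1}-1\},$$

where the first term is read as $\infty$ if $T\theta\ge\pi/2$. The second term comes from the classical contamination argument (Huber, 1964; Horowitz & Manski, 1995). The first exploits independence across positions and gives the sharp constant.

**Theorem 2 (Score separation without a gap).** *Consider an $\epsilon$-pure instance. Suppose that $\|\widehat h-h\|_\infty\le\eta\Lambda$ and $\psi+14\eta<\omega$. Then*

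$$\Phi(\iota^\star)\le\Lambda<\frac{\omega}{\psi+14\eta}\,\Lambda\le\Phi(\iota)\qquad\text{for all }\iota\notin\mathcal A.$$

*In particular, when $Q$ is known and $\psi<\omega$, every minimizer of $\Phi$ with $\widehat h=h$ and $\eta=0$ is benign.*

Very uneven distributions can have $\omega<\Delta$. The same quantity $\psi$ also gives a criterion in terms of the gap.

**Theorem 3 (Improved gap criterion).** *Suppose that two $\epsilon$-complete instances share $R$ and $Q$. The true interpretation $\iota'$ of the second has $s(\iota')\ge1-\psi$ in the first. Hence, on an $\epsilon$-complete instance with $\Delta>\psi$, fitting any $\epsilon$-complete instance to $Q$ yields a benign interpretation.*

If every concept has error rate $\epsilon$, then $\epsilon_b=1-\beta$. Whenever (1) holds, we then have $\psi\le\epsilon_b/(1-\epsilon_b)<2\epsilon_b$, so Theorem 3 has a strictly weaker hypothesis. If error rates differ greatly between concepts, (1) and our criteria are incomparable.

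**Sample size.** Given $N$ examples, we form $\widehat h$ from the empirical law in place of $Q$.

**Theorem 4 (Finite-sample identification).** *Consider an $\epsilon$-pure instance, and let $0<\gamma\le\omega-\psi$ and $\delta\in(0,1/4)$.*

1. *With $\eta=\gamma/15$, every minimizer of $\Phi$ is benign with probability at least $1-\delta$ if*
$$N\ge\frac{675}{\gamma^2\Lambda(\min_z\nu(z))^T}\log\frac{2k^{2T}}\delta.$$
*For a flat instance with uniform $\mu$ and $\nu$, the prefactor equals $675|S|/\gamma^2$.*
2. *Suppose also that the instance is $\epsilon$-complete with independent concepts. Given $\gamma$ and $\Delta$, a least-squares rule succeeds with probability at least $1-\delta$ from*
$$N=O\Big(\frac{k^2\log(2/(\gamma\Delta))+\log(1/\delta)}{\gamma^2\Delta}\Big)$$
*examples. The implied constant is absolute, and $\Delta$ may be replaced by any positive lower bound.*
3. *Let $T=2$, $\epsilon<1-1/\sqrt2$ and $\gamma=1-\psi$. For every $m\ge1$ there are two flat $\epsilon$-pure instances with uniform $\mu,\nu$ and $|S|=8m$ such that success probability $1-\delta$ on both requires $N\ge\frac{|S|}{16\gamma^2}\log\frac1{4\delta}$.*

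Thus part 1 is optimal in the worst case for pairs, up to a logarithm. Part 2 has no dependence on $T$ other than through $\gamma$ and $\Delta$. The bound in the BASIL paper is $O\big((\Delta-2\epsilon_b)^{-2}\log(k!/\delta)\big)$ and applies only under (1). Appendices C and D.2 prove Theorems 2–4.

### 4.3 Theory: The limits of logic consistency

A better analysis of the original score cannot give Theorem 1.

**Theorem 5 (Exact thresholds of logic consistency).** *Let $T\ge2$ and $0<\epsilon<1/2$.*

1. *On an $\epsilon$-pure instance with independent concepts, every $\iota^\circ\in\mathcal A$ and every $\iota$ satisfy*
$$\widetilde s(\iota^\circ)-\widetilde s(\iota)\ge(2\beta-1)\Pr[R(\iota\boldsymbol z)\ne R(\iota^\star\boldsymbol z)].$$
*So all maximizers of $\widetilde s$ are benign if $\epsilon<1-2^{-1/T}$. If $\epsilon>1-2^{-1/T}$, there is such an instance with no benign maximizer.*
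2. *For every $\epsilon$, some flat $\epsilon$-pure instance has no benign maximizer of $\widetilde s$.*

For uniform $\mu,\nu$ and equal error rates, part 1 improves the margin $\Delta-2\epsilon_b$ of the BASIL paper to $(1-2\epsilon_b)\Delta$. Its threshold is nevertheless only about $(\ln2)/T$, against the optimal $\pi/(4T)$. By part 2, logic consistency has no positive threshold once the support may be restricted. Appendix D.3 gives the proof.

## 5 BENCHMARK TASKS

We compare the guarantees on the fixed-length tasks of Anonymous (2027); no experiments are run. We take a balanced pool and any doubly stochastic confusion matrix with diagonal $p$. These tasks are then flat, and (1) requires $p>(1-\Delta/2)^{1/T}$.

| Task | $T$ | Upper bound on $\Delta$ | Purity needed for (1) | Purity sufficient by Theorem 2 |
|---|---|---|---|---|
| Addition, four digits | 8 | $1-0.8^8$ | $>0.934$ | $0.918$ |
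| Addition-Half | 2 | $2/7$ | $>0.925$ | $0.708$ |
| Addition-EvenOdd | 2 | $1/4$ | $>0.935$ | $0.708$ |
| Large-K, $k=20$ | 2 | $0.163$ | $>0.958$ | $0.708$ |
| Large-K, $k=50$ | 2 | $0.064$ | $>0.983$ | $0.708$ |

The first three bounds on $\Delta$ come from the transpositions $(0\,1)$, $(2\,3)$ and $(0\,2)$, respectively. The last two are reported in Table 6 of that paper.

Its Large-K experiments use $p=0.7$, just below $1/\sqrt2$. They are covered by its Proposition D.1, which assumes uniform errors and a circulant relation. Theorem 1 shows that no guarantee for all KBs and confusion patterns is possible at that purity.

## 6 CONCLUSION

Under independent rendering, semantic alignment tolerates an impurity of $(1+O(1/T))\arctan(\omega)/T$ for every knowledge base, and no more in the worst case. The consistency gap affects sample size but is not needed for identifiability.

Three limitations remain. Except at $(T,\omega_0)=(2,1)$, we give an interval of length one for $1/\epsilon^\star$ and not its exact value. Minimizing $\Phi$ is a nonconvex problem, and we claim no efficient algorithm. Finally, a worst-case threshold does not explain why particular arithmetic tasks are aligned in practice at much lower purity.

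## A RELATED WORK

**Reasoning Shortcuts.** The alignment problem, the benign set and condition (1) are due to Anonymous (2027). He & Li (2025) characterize learnability for predictors that group inputs perfectly. Takemura et al. (2026) and Xu (2026) study the symmetries and complexity of noiseless constraint problems. Wang et al. (2023) and Tao et al. (2024) prove recovery under unambiguity and rank conditions on the KB, whereas our KB is arbitrary. Gao & Jiang (2026) prove a sharp evidence threshold for when ABL training commits to an explanation. That result concerns training dynamics, while ours concerns identifiability.

**Unknown Noise.** Related identification problems arise for attribute noise (Goldman & Sloan, 1995; Bshouty et al., 2003), mutual contamination (Katz-Samuels et al., 2019) and noisy decipherment (Mariooryad et al., 2022). The inequality in Theorem 5(1) is the standard excess-risk bound under bounded noise (Massart & Nédélec, 2006). The concentration and two-point arguments in Theorem 4 are also standard.

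**The Constants $\ln2$ and $\pi/4$.** The same pair appears in the study of zeros of successive derivatives of entire functions. A perturbation argument gives $\ln 2$ (Takenaka, 1931), while the sharp constant for real zeros is $\pi/4$, with a sine-plus-cosine extremal function (Schoenberg, 1936). Our construction modulo four is a discrete analogue of that function. We use neither theorem.

## B COMPARING TWO UNKNOWN CONFUSION MATRICES

The key step bounds the Cayley transform of a tensor power through the addition formula for the tangent.

Fix $q\in[1,\infty]$ and a positive measure on $[k]$. In the next lemma, $\|\cdot\|$ is the operator norm on $L^q$ of that measure or of its $T$-fold product. For a $k\times k$ matrix $K$, let $K_t$ denote its action on coordinate $t$. Fixing the other coordinates shows that $\|K_t\|\le\|K\|$.

**Lemma B.1 (Tangent bound).** *Let $X,X'$ be $k\times k$ matrices of norm at most $r<1$. Put $\vartheta=\arctan\frac r{1-r}$ and suppose that $T\vartheta<\pi/2$. Let $U=(I+X)^{\otimes T}$ and $V=(I+X')^{\otimes T}$. Then $U+V$ is invertible, and $H=(U+V)^{-1}(V-U)$ satisfies*

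$$\|H\|\le\tan(T\vartheta),\qquad\|2(U+V)^{-1}\|\le\frac{e^{T\vartheta}}{\cos(T\vartheta)}.$$

*Moreover, for all vectors $f,g$,*

$$f-g=2(U+V)^{-1}(Uf-Vg)+H(f+g). \tag{3}$$

*Proof.* Let $G=I+(X+X')/2$. The Neumann series gives $\|G^{-1}\|\le1/(1-r)=1+\tan\vartheta$. Put $K=G^{-1}(X'-X)/2$. Then $\|K\|\le\tan\vartheta$, $I+X=G(I-K)$ and $I+X'=G(I+K)$.

Define $E_j$ and $O_j$ by $E_j\pm O_j=\prod_{t\le j}(I\pm K_t)$, so that

$$U+V=2G^{\otimes T}E_T,\qquad V-U=2G^{\otimes T}O_T.$$

We claim that, for $0\le j\le T$, the matrix $E_j$ is invertible and $H_j=E_j^{-1}O_j$ satisfies

$$\|H_j\|\le\tan(j\vartheta),\qquad\|E_j^{-1}\|\le\frac{\cos^j\vartheta}{\cos(j\vartheta)}.$$

**Base case.** We have $E_0=I$ and $O_0=0$.

**Inductive step.** For $j<T$, expanding the next factor gives

$$E_{j+1}=E_j(I+H_jK_{j+1}),\qquad O_{j+1}=E_j(H_j+K_{j+1}).$$

Furthermore,

$$1-\|H_jK_{j+1}\|\ge1-\tan(j\vartheta)\tan\vartheta=\frac{\cos((j+1)\vartheta)}{\cos(j\vartheta)\cos\vartheta}>0.$$

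The Neumann series therefore inverts $I+H_jK_{j+1}$ and gives the claimed bound on $E_{j+1}^{-1}$. Since $H_{j+1}=(I+H_jK_{j+1})^{-1}(H_j+K_{j+1})$,

$$\|H_{j+1}\|\le\frac{\tan(j\vartheta)+\tan\vartheta}{1-\tan(j\vartheta)\tan\vartheta}=\tan((j+1)\vartheta).$$

This proves the claim. Now $H=H_T$, and

$$\|2(U+V)^{-1}\|\le\|E_T^{-1}\|\,\|G^{-1}\|^T\le\frac{(\cos\vartheta+\sin\vartheta)^T}{\cos(T\vartheta)}\le\frac{e^{T\vartheta}}{\cos(T\vartheta)}.$$

Equation (3) rearranges the identity $2(Uf-Vg)=(U+V)(f-g)-(V-U)(f+g)$. □

**Lemma B.2 (Stability).** *Suppose that $\psi<1$ and $C,D\in\mathcal C_\epsilon$. Then $T\epsilon<1$ and $\beta>1/3$. There is a matrix $L$ with $\|L\|_{\infty\to\infty}\le7$ such that, for all $M\ge0$ and $f,g:[k]^T\to[0,M]$,*

$$\big\|f-g-L(C^{\otimes T}f-D^{\otimes T}g)\big\|_\infty\le\psi M. \tag{4}$$

*If also $\nu C\le\nu/(1-\epsilon)$ and $\nu D\le\nu/(1-\epsilon)$ entrywise, the norm of $L$ on $L^2(\nu^{\otimes T})$ is at most an absolute constant $c_0$.*

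*Proof.* **Case 1: $\psi=\beta^{-1}-1$.** Here $\beta>1/2$, so $T\epsilon<\ln2$. Both tensor powers have diagonal entries at least $\beta$. We can thus write $C^{\otimes T}=\beta I+(1-\beta)\bar A$ and $D^{\otimes T}=\beta I+(1-\beta)\bar B$ with $\bar A,\bar B$ row-stochastic. Then

$$f-g-\beta^{-1}(C^{\otimes T}f-D^{\otimes T}g)=(\beta^{-1}-1)(\bar Bg-\bar Af). \tag{5}$$

Both $\bar Bg$ and $\bar Af$ take values in $[0,M]$. So $L=\beta^{-1}I$ works, and its norm is less than $2$.

**Case 2: $\psi=\tan(T\theta)$.** Here $T\theta<\pi/4$. Put $r=\epsilon/(1-\epsilon)$ and write $C=(1-\epsilon)(I+rA)$ and $D=(1-\epsilon)(I+rB)$ with $A,B$ row-stochastic. Since $r/(1-r)=\tan\theta$,

$$\epsilon\le r=\frac{\sin\theta}{\sin\theta+\cos\theta}\le\theta,\qquad\beta^{-1}=(1+r)^T\le e^{\pi/4}<3.$$

In particular $T\epsilon<1$. Apply Lemma B.1 with $q=\infty$, $X=rA$ and $X'=rB$, and set $L=2\beta^{-1}(U+V)^{-1}$. Then $\|L\|_{\infty\to\infty}\le\sqrt2e^{\pi/2}<7$.

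By (3), the vector in (4) is $H(f+g)$. Since $U\mathbf 1=V\mathbf 1$, we have $H\mathbf 1=0$. Therefore

$$\|H(f+g)\|_\infty=\|H(f+g-M\mathbf 1)\|_\infty\le\tan(T\theta)M.$$

For the last assertion, the hypothesis gives $\nu A\le(2+r)\nu$ and $\nu B\le(2+r)\nu$. By Jensen's inequality, $A$ and $B$ have norm at most $\sqrt{2+r}$ on $L^2(\nu)$. As $T\ge2$, we have $\theta<\pi/8$, so $r<0.293$ and $\sqrt{2+r}<1.52$.

Apply Lemma B.1 with $q=2$ and $1.52r$ in place of $r$. Its angle satisfies

$$\tan\vartheta=\frac{1.52(1-r)}{1-1.52r}\tan\theta\le1.94\tan\theta.$$

Concavity of $\arctan$ on $[0,\infty)$ gives $T\vartheta\le1.94\,T\theta<0.485\pi$. So $c_0=3e^{\pi/2}/\cos(0.485\pi)$ suffices. □

## C ANALYSIS OF THE ALIGNMENT RULES

### C.1 Score Separation

**Proof of Theorem 2.** By (2) and $\|f\|_\infty=\Lambda$, the pair $(C,f)$ is an explanation for $\iota^\star$. Thus $\Phi(\iota^\star)\le\Lambda$.

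Let $(D,g)$ be an explanation for some $\iota\notin\mathcal A$, and put $M=\max\{\Lambda,\|g\|_\infty\}$. The triangle inequality gives $\|C^{\otimes T}f-D^{\otimes T}g\|_\infty\le2\eta M$. Since $\psi<\omega\le1$, Lemma B.2 applies for each $y$ and yields

$$\|f-g\|_\infty\le(\psi+14\eta)M.$$

By Definition 2, some $\boldsymbol c$ has $F(\boldsymbol c)\ge\omega\Lambda$ and $R(\pi_\iota\boldsymbol c)\ne R(\boldsymbol c)$. At $\boldsymbol z=(\iota^\star)^{-1}\boldsymbol c$ and $y=R(\boldsymbol c)$, we have $f\ge\omega\Lambda$ and $g=0$. Hence $M\ge\omega\Lambda/(\psi+14\eta)>\Lambda$, which forces $M=\|g\|_\infty$. Taking the infimum over explanations completes the proof. □

**Mixed lengths.** Theorem 2 extends to sequences of varying length at most $T$. Normalize $F$ and $h$ using the product measures of the appropriate length. The sup-norm part of Lemma B.2 applies to each length separately, and $\psi$ is nondecreasing in the length.

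### C.2 The Gap Criterion

**Proof of Theorem 3.** We may assume that $\psi<1$. For the first instance, put

$$W(z,z')=\frac{J(z,\iota^\star z')}{\mu(\iota^\star z')},\qquad a(\boldsymbol z,y)=P(\iota^\star\boldsymbol z)\,\mathbb I[R(\iota^\star\boldsymbol z)=y].$$

Define $W'$ and $a'$ likewise for the second. The vectors $a,a'$ are probability distributions, and $W^{\otimes T}a=Q=(W')^{\otimes T}a'$. The matrices $W,W'$ are column-stochastic with diagonal entries at least $1-\epsilon$.

They therefore admit the decompositions used in Lemma B.2, now with column-stochastic $A,B,\bar A,\bar B$. These have norm one on $\ell^1$. Summing over $y$, Equation (5) gives $\|a-a'\|_1\le2(\beta^{-1}-1)$. If $T\theta<\pi/2$, Equation (3) with $q=1$ gives $\|a-a'\|_1\le2\tan(T\theta)$.

So $a$ and $a'$ are within total variation distance $\psi$. The event $\{R(\iota'\boldsymbol z)\ne y\}$ has probability $0$ under $a'$ and $1-s(\iota')$ under $a$. □

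### C.3 Finite-Sample Upper Bounds

We use Bernstein's inequality in the following form. If $\bar X$ is the mean of $N$ i.i.d. copies of $X$, with $\operatorname{Var}X\le\sigma^2$ and $|X-\mathbb EX|\le b$, then

$$\Pr[|\bar X-\mathbb EX|>t]\le2\exp\Big(-\frac{Nt^2}{2\sigma^2+2bt/3}\Big).$$

**Proof of Theorem 4(1).** Fix $(\boldsymbol z,y)$ and let $v=\prod_t\nu(z_t)$. By (2), $Q(\boldsymbol z,y)\le\Lambda v$. Its empirical frequency thus deviates by more than $\eta\Lambda v$ with probability at most $2\exp(-N\eta^2\Lambda v/3)$.

There are at most $k^{2T}$ pairs. For the stated $N$, a union bound gives $\|\widehat h-h\|_\infty\le\eta\Lambda$ with probability at least $1-\delta$. Theorem 2 applies because $14\eta<\gamma$. In the flat uniform case, $\Lambda=k^T/|S|$. □

**Proof of Theorem 4(2).** Now $\omega=1$, $\boldsymbol z\sim\nu^{\otimes T}$, and $h(\boldsymbol z,\cdot)$ is the conditional law of $y$. Write $f_\iota(\boldsymbol z,y)=\mathbb I[R(\iota\boldsymbol z)=y]$ and $\|u\|^2=\mathbb E_{\boldsymbol z}\sum_yu(\boldsymbol z,y)^2$. Set $\xi^2=\gamma^2\Delta/(18c_0^2)$.

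**Step 1: a finite class.** Completeness gives $\mu(\iota^\star z)\le\nu(z)/(1-\epsilon)$. So $C$ belongs to

$$\mathcal C'=\{D\in\mathcal C_\epsilon:\nu D\le\nu/(1-\epsilon)\}.$$

This set lies within distance $2\epsilon$ of $I$ in the $\infty\to\infty$ norm. By the volume bound and $T\epsilon<1$, it has a $(\xi/T)$-net $\mathcal N\subseteq\mathcal C'$ of size at most $(1+4/\xi)^{k^2}$.

The rule considers all $h'=D^{\otimes T}f_\iota$ with $D\in\mathcal N$. It minimizes the empirical mean of $|e_y-h'(\boldsymbol z,\cdot)|^2$, where $e_y$ is the unit vector of label $y$, and returns the corresponding $\iota$.

For the net point $D$ nearest to $C$, telescoping gives $\|C^{\otimes T}-D^{\otimes T}\|_{\infty\to\infty}\le\xi$. The candidate $h'=D^{\otimes T}f_{\iota^\star}$ thus satisfies $\sum_y|h'-h|(\boldsymbol z,y)\le\xi$ for every $\boldsymbol z$. In particular, $\|h'-h\|\le\xi$.

**Step 2: separation.** Consider a candidate with $\iota\notin\mathcal A$. By completeness, the set $\{\boldsymbol z:R(\iota\boldsymbol z)\ne R(\iota^\star\boldsymbol z)\}$ has probability at least $\beta\Delta\ge\Delta/3$. On this set, at $y=R(\iota^\star\boldsymbol z)$, Equation (4) gives $|L(h-h')|\ge1-\psi\ge\gamma$. Hence

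$$\|h-h'\|^2\ge\frac{\gamma^2\Delta}{3c_0^2}=6\xi^2.$$

**Step 3: concentration.** For any candidate, let $d=\|h-h'\|^2$ and

$$X=|e_y-h'(\boldsymbol z,\cdot)|^2-|e_y-h(\boldsymbol z,\cdot)|^2.$$

Probability vectors are within Euclidean distance $\sqrt2$ of each other, so $|X|\le2$ and $\mathbb EX^2\le8d$. Also $\mathbb EX=d$. By Bernstein's inequality, $|\bar X-d|\le(d+\xi^2)/2$ except with probability $2\exp(-N\xi^2/70)$.

If $N\ge70\xi^{-2}\log(2k!|\mathcal N|/\delta)$, this holds for all candidates with probability at least $1-\delta$. The candidate from Step 1 then has $\bar X\le2\xi^2$, while every non-benign candidate has $\bar X\ge5\xi^2/2$. This value of $N$ has the stated order. □

## D THRESHOLDS AND LOWER BOUNDS

### D.1 Proof of Theorem 1

**Achievability.** If $\epsilon<\tau/(1+2\tau)$, then $\tan\theta<\tau$. Hence $\psi\le\tan(T\theta)<\omega_0$, and Theorem 2 proves part 1.

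**Construction.** Let $\epsilon_0=\tau/(1+\tau)$. Take $\mathcal P=[m]\times\mathbb Z_4$ with $\mu$ uniform, and call the two components of a concept its *block* and its *residue*.

Let $S$ consist of the sequences whose entries share a block and whose residues sum to $0$ or $1$ modulo $4$. Set $R=\mathbb I_S$. Within $S$, let $P$ be proportional to $1$ on sum $0$ and to $\omega_0$ on sum $1$. Outside $S$, let $P=0$. Every sequence in the support has $F/\Lambda\ge\omega_0$, so $\omega\ge\omega_0$.

Index the clusters by $[m]\times\mathbb Z_4$ as well. For each $\sigma\in\{\pm1\}^m$, define an instance by sending an input of concept $(j,a)$ to the cluster

$$(j,\ \sigma_j(a-B)),\qquad B\sim\mathrm{Bernoulli}(\epsilon_0).$$

This instance has uniform $\nu$ and is $\epsilon_0$-pure and $\epsilon_0$-complete. Its true interpretation is $\iota^\star_\sigma(j,z)=(j,\sigma_jz)$.

**The observed laws coincide.** Condition on the block $j$. The probability of a residue vector depends only on its sum. This property survives subtraction of an independent random vector, and it survives negation. The law of the cluster sequence is therefore determined by the law of $\sigma_jZ$, where $Z=\sum_t(a_t-B_t)\in\mathbb Z_4$. With $\mathrm i=\sqrt{-1}$,

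$$\mathbb E[\mathrm i^Z]=\frac{1+\mathrm i\omega_0}{1+\omega_0}\,(1-\epsilon_0-\mathrm i\epsilon_0)^T.$$

Since $\epsilon_0/(1-\epsilon_0)=\tau$, this number has argument $\arctan\omega_0-T\arctan\tau=0$. Its imaginary part, $\Pr[Z=1]-\Pr[Z=3]$, therefore vanishes. So $Z$ and $-Z$ have the same law. The label is always $1$, and hence $Q$ does not depend on $\sigma$.

**The benign sets are disjoint.** An interpretation $\iota$ is benign for instance $\sigma$ exactly when $\pi_\iota$ maps $S$ into itself, and therefore onto itself. This means that $\iota^{-1}(S)=(\iota_\sigma^\star)^{-1}(S)$. In block $j$, the latter set consists of the sequences with sum $0$ or $\sigma_j$, so it determines $\sigma$.

A rule has the same output law on all $2^m$ instances. Its success probabilities on them thus sum to at most one.

**Independent concepts.** If $\omega_0=1$, we may replace $P$ by the uniform law on $\mathcal P^T$. This multiplies $Q(\boldsymbol z,1)$ by a constant and gives $Q(\boldsymbol z,0)=k^{-T}-Q(\boldsymbol z,1)$. The observed laws still coincide, and the benign sets are unchanged.

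**The threshold.** Parts 1 and 2 give the bounds on $1/\epsilon^\star$. The asymptotic formula follows from $\tan x=x(1+O(x^2))$. For $T=2$ and $\omega_0=1$, we have $\tau=\sqrt2-1$, so part 2 gives $\epsilon^\star\le1-1/\sqrt2$. Below that value, $\psi\le\beta^{-1}-1<1$, and Theorem 2 applies. □

### D.2 Proof of Theorem 4(3)

Use the construction supported on $S$, with $T=2$, $\omega_0=1$ and error rate $\epsilon$ in place of $\epsilon_0$. Then $|S|=8m$, and

$$\Pr[Z=1]=\beta/2,\qquad\Pr[Z=3]=(1-\beta)/2.$$

Take two sign vectors that differ in one block. Their observed laws $Q,Q'$ differ only by exchanging these two probabilities in that block. Since $0<2\beta-1\le2-\beta^{-1}\le\gamma$, their affinity satisfies

$$\rho=\sum\sqrt{QQ'}=1-\frac{1-\sqrt{1-(2\beta-1)^2}}{2m}\ge1-\frac{\gamma^2}{2m}.$$

The benign sets are disjoint, so a successful rule gives a test between $Q$ and $Q'$. By Le Cam's inequality (Tsybakov, 2009, Lemma 2.3), the two error probabilities of any test from $N$ samples sum to at least $\rho^{2N}/2$. Using $1-x\ge e^{-2x}$ on $[0,1/2]$, we obtain $4\delta\ge\exp(-2N\gamma^2/m)$, which is the claim. □

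### D.3 Proof of Theorem 5

**Independent concepts.** As $P$ has full support, every $\iota^\circ\in\mathcal A$ satisfies $R(\iota^\circ\boldsymbol z)=R(\iota^\star\boldsymbol z)$ for all $\boldsymbol z$. By (2), the label $R(\iota^\star\boldsymbol z)$ has conditional probability at least $\beta$ given $\boldsymbol z$. Any other label has conditional probability at most $1-\beta$. Averaging over $\boldsymbol z$ proves the inequality. Its right side is positive when $\iota\notin\mathcal A$ and $\beta>1/2$.

For the converse, let $n=2T+1$. Take independent uniform concepts in $\mathbb Z_n$ and

$$R(\boldsymbol c)=\mathbb I\Big[\sum_tc_t\in\{0,\dots,T-1\}\Big].$$

Let $z_t=c_t-B_t$ with independent $B_t\sim\mathrm{Bernoulli}(\epsilon)$. Then $\boldsymbol z$ is uniform and independent of the integer $b=\sum_tB_t$.

The true interpretation is $\iota_0=\mathrm{id}$. The interpretation $\iota_1(z)=z-2$ shifts the sum by $-2T\equiv1$ and is not benign. Given $b$, the interpretation $\iota_j$ is inconsistent with probability $2|b-j|/n$. Therefore

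$$\widetilde s(\iota_1)-\widetilde s(\iota_0)=\frac2n\,\mathbb E\big[|b|-|b-1|\big]=\frac2n(1-2\beta).$$

This is positive when $\beta<1/2$, and all benign interpretations have the same score as $\iota_0$.

**Restricted support.** Choose an integer $n>1/\epsilon$ and a uniform pool over concepts $a,b,d,v_1,\dots,v_n$. Name the clusters by these concepts. Inputs of $a$ and $d$ fall into each other's cluster with probability $\epsilon$, and all other inputs are clustered correctly. Define

$$R(a,\dots,a)=0,\qquad R(d,v_i,\dots,v_i)=R(b,v_i,\dots,v_i)=i,$$

and $R=\bot$ elsewhere. Let $P$ be uniform on $(a,\dots,a)$ and the $n$ sequences $(d,v_i,\dots,v_i)$. This instance is flat and $\epsilon$-pure.

Every benign interpretation fixes $a$, so it is inconsistent whenever an input of $d$ falls into cluster $a$. Its score is at most $1-n\epsilon/(n+1)$. The transposition of $a$ and $b$ is consistent on every example with a label in $\{1,\dots,n\}$. Its score is at least $1-1/(n+1)$, which is larger. □
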